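\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{The best possible rate of normal approximation for the functional Hill process in the exact Weibull model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the standardized functional Hill statistic built on $k$ spacings, in the exact Weibull model with extreme value index $-\gamma<0$ and known endpoint. For every $\gamma$ we determine how fast its Kolmogorov distance to the normal law can tend to zero, along the whole sequence of integers $k$, when the weight is an arbitrary increasing function that does not depend on $k$. The best rate is $k^{-1/2}$ for $\gamma\le1/9$ and $k^{-1}$ for $\gamma>1/9$, except at $\gamma=1/6$, where it is $k^{-1}\log k$. In each case we find the best constant, by a lower bound over all weights and a matching construction.

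\bigskip\noindent
\emph{\textbf{Keywords:}} Functional Hill process; Martingale; Berry--Esseen lower bound; Extreme value theory
\end{abstract}

\section{Introduction}\label{sec1}

Let $X_1,X_2,\dots$ be independent copies of a positive random variable. Let $G$ be the distribution function of $Y_i=\log X_i$, and let $Y_{1,n}\le\dots\le Y_{n,n}$ be the order statistics. By a \emph{weight} we mean a function $f$ on the nonnegative integers with $f(0)=0$ and $\Delta f(j)=f(j)-f(j-1)>0$. For $1\le k<n$, the functional Hill process of D\`eme et al. (2012) is
\[
T_n(f)=\sum_{j=1}^k f(j)\,(Y_{n-j+1,n}-Y_{n-j,n}).
\]
The power weights $f_\tau(j)=j^\tau$ give the statistics of Diop and Lo (2009), and $\tau=1$ corresponds to Hill's estimator.

Fall et al. (2013) studied $T_n(f)$ in the exact Weibull model
\begin{equation}\label{model}
y_0-G^{-1}(1-u)=u^\gamma,\qquad 0<u<1,
\end{equation}
where $\gamma>0$ and $y_0$ is the upper endpoint of $G$. Let $E_1,E_2,\dots$ be independent unit exponential variables, and put
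\[
S_{j,k}=\exp\Big(-\gamma\sum_{h=j}^kE_h/h\Big),\qquad
L_k=\sum_{j=1}^k\Delta f(j)S_{j,k},\qquad W_k=L_k-\E L_k .
\]
By Malmquist's representation, $(S_{j,k}^{1/\gamma})_{j\le k}$ is distributed as an ordered uniform sample of size $k$, and under (\ref{model})
\begin{equation}\label{stat}
T_n(f)/(y_0-Y_{n-k,n})=_d f(k)-L_k .
\end{equation}
Fall et al. approach the limit of $W_k$ by a supermartingale argument. They compute critical points by simulation at a large $k$, and they give no rate of convergence. For $f_\tau$ with $\tau<1/2$, the variance $\sigma_k^2$ of $W_k$ tends to zero (see Section \ref{sec2}), so a nondegenerate limit requires rescaling. We therefore work with
\[
Z_k=W_k/\sigma_k,\qquad G_k(x)=P(Z_k\le x),\qquad d_k=d_k(f)=\sup_x|G_k(x)-\Phi(x)|,
\]
where $\Phi$ is the standard normal distribution function and $\phi$ its density.

We ask how far this weak law can be improved by the choice of the weight. Put
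\begin{equation}\label{rate}
\varepsilon_k=\begin{cases}k^{-1/2},&0<\gamma\le1/9,\\ k^{-1}\log k,&\gamma=1/6,\\ k^{-1},&\gamma>1/9,\ \gamma\ne1/6.\end{cases}
\end{equation}
We prove that, for every $\gamma>0$,
\begin{equation}\label{answer}
\inf_f\ \limsup_{k\to\infty}\ d_k(f)/\varepsilon_k=K(\gamma),
\end{equation}
where $K(\gamma)$ is an explicit positive constant. The infimum is over all weights, with no condition of growth or regularity. For $\gamma>2/9$ it is attained by $f(j)=j^{(1+\gamma)/2}$. For $1/9<\gamma\le2/9$ we attain it by a weight whose first values are tuned to remove the leading parts of up to three cumulants.

The variable $L_k$ is an $L$-statistic. For $\gamma=1$ its asymptotic normality was characterized by Hecker (1976), and Rzeszut and Wojciechowski (2025) proved convergence of the density and its derivatives under a Berry--Esseen type condition. Edgeworth expansions for $L$-statistics with a given regular weight are due to van Zwet (1977) and Helmers (1982). Closest in spirit is the work of Klartag and Sodin (2011). They obtain the rate $1/k$ for sums of independent variables by choosing signed coefficients, depending on $k$, that cancel the third moment. Here the coefficients $\Delta f(j)$ are positive and do not depend on $k$, so any cancellation must come from the dependence between the $S_{j,k}$. We know of no earlier lower bound over all weights in this setting, and of no earlier appearance of the thresholds $1/9$ and $1/6$.

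Section \ref{sec2} sets up a martingale and an exact recursion for the cumulants. Section \ref{sec3} contains the two halves of (\ref{answer}). Section \ref{sec4} draws consequences for critical points and for small parameters. A discussion follows in Section \ref{sec5}, and two lemmas are proved in the Appendix.

\section{A martingale tool}\label{sec2}

The letters $c$ and $C$ denote positive constants. They may depend on $\gamma$, on $f$ and on fixed parameters such as $r,p,\delta$, but not on $k$. An estimate containing $\delta$ holds for every small $\delta>0$. We write $\kappa_r(k)$ for the $r$th cumulant of $Z_k$, and $[x^r]$ for the coefficient of $x^r$ in a power series.

As in Fall et al. (2013), we start from
\[
L_k=V_k(L_{k-1}+\Delta f(k)),\qquad V_k=e^{-\gamma E_k/k},\qquad \E V_k^r=(1+r\gamma/k)^{-1}.
\]
Let $\pi_k=\prod_{h\le k}\E V_h\sim\Gamma(1+\gamma)k^{-\gamma}$, and define
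\[
m_k=\E L_k,\qquad \mu_k=m_k/\pi_k,\qquad M_k=W_k/\pi_k,\qquad v_k=\E M_k^2=\sigma_k^2/\pi_k^2 .
\]
Taking expectations gives
\begin{equation}\label{means}
\mu_k-\mu_{k-1}=\Delta f(k)/\pi_{k-1},\qquad f(k)=m_k+\gamma\sum_{j\le k}m_j/j .
\end{equation}
The variable $\eta_k=V_k/\E V_k-1$ has variance $e_k=\gamma^2/(k(k+2\gamma))$, and $\|\eta_k\|_p\le C/k$. The sequence $M_k$ is a martingale, with
\begin{equation}\label{mart}
M_k=M_{k-1}+\eta_k(\mu_k+M_{k-1}),\qquad v_k=(1+e_k)v_{k-1}+e_k\mu_k^2 .
\end{equation}
Thus $v_k\asymp\sum_{j\le k}\mu_j^2/j^2$. For $f_\tau$ we have $\mu_k\sim ck^{\tau+\gamma}$, which shows that $\sigma_k\to0$ when $\tau<1/2$.

For $p\ge2$, the inequalities of Burkholder and Minkowski give
\[
\|M_k\|_p^2\le C\sum_{j\le k}j^{-2}(\mu_j^2+\|M_{j-1}\|_p^2).
\]
By Gronwall's lemma, $\sup_k\|Z_k\|_p<\infty$. Hence $\int|x|^{r-1}|G_k-\Phi|^\delta dx$ is bounded in $k$, and integration by parts yields
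\begin{equation}\label{cumd}
|\kappa_r(k)|\le C d_k^{1-\delta},\qquad r\ge3 .
\end{equation}

We describe a weight through the sequences
\[
u_k=\frac{\gamma m_k}{k\sigma_k},\qquad w_k=ku_k^2=\frac{\gamma^2\mu_k^2}{kv_k}.
\]
Fix $f(1),\dots,f(k-1)$, with $k\ge2$, and let $\Delta f(k)$ run over $(0,\infty)$. By (\ref{means}) and (\ref{mart}), $w_k$ then takes exactly the values for which
\begin{equation}\label{range}
\frac1{k+2\gamma}<\frac1{w_k}<\frac1{k+2\gamma}+\frac{k(1+e_k)}{(k-1)w_{k-1}} .
\end{equation}
So $w_k$ may stay constant or jump upwards, but it can only decrease slowly. In particular $u_k^{-2}\le1+(1+C/k)u_{k-1}^{-2}$, and
\begin{align}
u_j^{-2}&\le C(u_k^{-2}+j-k)&&\text{for }k\le j\le2k,\label{slow1}\\
w_k&\ge w_{k-1}-C/k&&\text{if }(w_k)\text{ is bounded}.\label{slow2}
\end{align}

Next, let $\Lambda_k(t)=\log\E e^{tL_k}$. Since $\E(L_{k-1}+\Delta f(k))^r=(1+r\gamma/k)\E L_k^r$ for all $r$, we have, near $t=0$, the identity
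\begin{equation}\label{Lambda}
\Lambda_{k-1}(t)+t\Delta f(k)=\Lambda_k(t)+\log\Big(1+\frac\gamma k\,t\Lambda_k'(t)\Big).
\end{equation}
Put $c_r(k)=k^{r/2-1}\kappa_r(k)$. For $t=x\sqrt k/\sigma_k$, the quantity $\gamma t\Lambda_k'(t)/k$ equals
\[
Q(x)=\sqrt{w}\,x+\gamma x^2+\gamma\sum_{r\ge3}\frac{c_r x^r}{(r-1)!},
\]
with $w=w_k$ and $c_r=c_r(k)$. Define $P_r=r!\,[x^r]\{Q-\log(1+Q)\}$. This is a linear combination of products of at least two coefficients of $Q$ whose indices add up to $r$. We have $P_2=w$ and
\[
P_3=2\sqrt w\,(3\gamma-w),\qquad P_4=12\gamma\sqrt w\,c_3+12\gamma^2-24\gamma w+6w^2 .
\]
Comparing coefficients in (\ref{Lambda}) gives $\sigma_{k-1}^2/\sigma_k^2=1+(2\gamma-w_k)/k$ and
\begin{equation}\label{kappa}
\Big(1+\frac{r\gamma}k\Big)\kappa_r(k)=\Big(1+\frac{2\gamma-w_k}k\Big)^{r/2}\kappa_r(k-1)+k^{-r/2}P_r(k).
\end{equation}
For $k=1$ we have $w_1=1+2\gamma$, and the first term on the right is absent. If $(w_k)$ is bounded, then with $\beta_r(w)=1-r(1-w)/2$,
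\begin{equation}\label{crec}
c_r(k)=\Big(1-\frac{\beta_r(w_k)}k+O(k^{-2})\Big)c_r(k-1)+\frac{P_r(k)}{k+r\gamma}.
\end{equation}

We use three facts on recursions $x_k=(1-(\beta+o(1))/k)x_{k-1}+z_k/k$, all obtained by variation of constants. If $z_k=O(k^a)$, then $x_k=O(k^{\max(a,-\beta)+\delta})$. If $z_k\to z$ and $\beta>0$, then $x_k\to z/\beta$. If $z_k\to z$ and $\beta<0$, then one solution tends to $z/\beta$ and all others tend to $\pm\infty$.

Finally, put $b_k=\gamma\max_{j\le k}f(j)/j$.

\begin{lemma}\label{lem1}
Suppose that $w_k\to w>2\gamma$, and let $\tau=(1+w)/2-\gamma$. Then $f$ is regularly varying with index $\tau$, $b_k/\sigma_k=O(k^{-c})$, and
\[
\kappa_r(k)=O\big(k^{-\min(r/2-1,\;rw/2)+\delta}\big),\qquad r\ge3 .
\]
The hypothesis holds for $f_\tau$ whenever $\tau>1/2$.
\end{lemma}

\pf{Proof of Lemma \ref{lem1}} Since $\sigma_k/\sigma_{k-1}=1+(\tau-1/2+o(1))/k$, the sequences $\sigma_k$ and $m_k=\sigma_k\sqrt{kw_k}/\gamma$ are regularly varying with indices $\tau-1/2>0$ and $\tau$. The first two claims follow from (\ref{means}) and Karamata's theorem. The function $a(r)=\max(0,-\beta_r(w))$ is superadditive in $r$. Induction on $r$ in (\ref{crec}) therefore gives $P_r(k)=O(k^{a(r)+\delta})$ and $c_r(k)=O(k^{a(r)+\delta})$, which is the third claim. For $f_\tau$, (\ref{mart}) gives $v_k\sim\gamma^2\mu_k^2/(kw)$ with $w=2(\tau+\gamma)-1$.\qed

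\begin{lemma}\label{lem2}
For $k\ge2$, let $\bar s=\max_{k-1\le j\le2k}|\kappa_3(j)|$. Then $u_k\le C(k^{-1/2}+\bar s)$.
\end{lemma}

\pf{Proof of Lemma \ref{lem2}} We have $u_j^2\le1+2\gamma/j$. So for $k\le j\le2k$, (\ref{kappa}) gives
\[
\kappa_3(j)-\kappa_3(j-1)=-2u_j^3+O\big(u_j/k+(u_j^2+1/k)\bar s\big).
\]
Suppose that $u_k\ge A(k^{-1/2}+\bar s)$ with $A\ge1$. By (\ref{slow1}), $u_j\ge cu_k$ for $k\le j\le k+u_k^{-2}$, with $c$ independent of $A$. If $A$ is large, each of the corresponding increments is at most $-c^3u_k^3$. Summing them gives $2\bar s\ge c^3u_k$, which is impossible when $A>2/c^3$.\qed

For small $\gamma$, no weight can remove the skewness, at any value of $k$.

\begin{theorem}\label{theo1}
Let $0<\gamma\le1/9$ and $h_k=\frac43(3k+1)^{-1/2}$. For every weight, the sequence $v_k^{3/2}(-\kappa_3(k)-h_k)$ is positive and nondecreasing. In particular,
\[
\E Z_k^3<-\frac4{3\sqrt{3k+1}}\qquad\text{for all }k\ge1 .
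\]
\end{theorem}

\pf{Proof of Theorem \ref{theo1}} Put $s_k=-\kappa_3(k)$ and $z=w_k/(k+2\gamma)\in(0,1]$. Then (\ref{kappa}) reads
\[
s_k=\frac{(1+2\gamma/k)^{3/2}}{1+3\gamma/k}\Big\{(1-z)^{3/2}s_{k-1}+2z^{3/2}-\frac{6\gamma\sqrt z}{k+2\gamma}\Big\},
\]
and the first factor is at least one. The inequalities of Young and H\"older, and the strict convexity of $x^{-3/2}$, give respectively
\begin{gather*}
\frac{6\gamma\sqrt z}{k+2\gamma}\le\frac{2\sqrt z}{3k}\le\frac23z^{3/2}+\frac43(3k)^{-3/2},\\
(1-z)^{3/2}(3k-2)^{-1/2}+z^{3/2}\ge(3k-1)^{-1/2},\\
(3k-1)^{-1/2}-(3k+1)^{-1/2}>(3k)^{-3/2}.
\end{gather*}
Together they show that the expression in braces exceeds $h_k+(1-z)^{3/2}(s_{k-1}-h_{k-1})$. For $k=1$ we have $z=1$, so $s_1>h_1$. Since $1-z=(1+e_k)v_{k-1}/v_k\ge v_{k-1}/v_k$, the theorem follows by induction.\qed

\section{Main Results}\label{sec3}

Let $H=\|\phi'''\|_\infty\approx0.5506$. For $\gamma\le1/9$, put
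\[
B(w)=\frac{4\sqrt w\,(w-3\gamma)}{3w-1},\qquad w^*=\frac{1-3\gamma+\sqrt{(1-\gamma)(1-9\gamma)}}2 .
\]
Differentiation shows that $B^*=\inf_{w>1/3}B(w)$ equals $2(w^*-\gamma)/\sqrt{w^*}$. The infimum is attained at $w^*>1/3$ if $\gamma<1/9$, and it is approached as $w\downarrow1/3$ if $\gamma=1/9$. The constant in (\ref{answer}) is
\[
K(\gamma)=\begin{cases}\dfrac{B^*}{6\sqrt{2\pi}},&0<\gamma\le1/9,\\[3mm]
\dfrac H{144},&\gamma=1/6,\\[3mm]
\dfrac{\gamma^2H}{4|6\gamma-1|},&\gamma>1/9,\ \gamma\ne1/6.\end{cases}
\]

\begin{theorem}\label{theo2}
For every $\gamma>0$ and every weight $f$,
\[
\limsup_{k\to\infty}d_k(f)/\varepsilon_k\ge K(\gamma).
\]
Moreover, if $\gamma>1/9$ and $d_k(f)=O(\varepsilon_k)$, then $f$ is regularly varying with index $(1+\gamma)/2$.
\end{theorem}

\begin{theorem}\label{theo3}
The constant $K(\gamma)$ is best possible for every $\gamma>0$.

(a) If $\gamma\le1/9$, $w>1/3$ and $\tau=(1+w)/2-\gamma$, then $\sqrt k\,d_k(f_\tau)\to B(w)/(6\sqrt{2\pi})$.

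(b) If $\gamma>2/9$ and $\tau=(1+\gamma)/2$, then $k\,d_k(f_\tau)\to K(\gamma)$.

(c) If $1/9<\gamma\le2/9$, there is a weight $f$ with $d_k(f)/\varepsilon_k\to K(\gamma)$.
\end{theorem}

The proofs use two lemmas from the Appendix. The first passes from cumulants to distribution functions. The second supplies the weights for (c).

\begin{lemma}\label{lem3}
Let $\ell\in\{3,4\}$ and $H_\ell=\|\phi^{(\ell-1)}\|_\infty/\ell!$, so that $H_3=1/(6\sqrt{2\pi})$ and $H_4=H/24$. Let $k\to\infty$ along a subsequence on which $b_k/\sigma_k=O(k^{-c})$.

(i) Suppose that $\kappa_r(k)=o(\sqrt{\varepsilon_k})$ for each $r\ge3$, and $\kappa_r(k)=o(\varepsilon_k)$ for $r=\ell+2,\ell+4,\dots$. Then $\liminf d_k/\varepsilon_k\ge H_\ell\liminf|\kappa_\ell(k)|/\varepsilon_k$.

(ii) Suppose that $\kappa_\ell(k)=O(\varepsilon_k)$, that $\kappa_r(k)=o(\varepsilon_k)$ for each other $r\ge3$, and that $\Delta f(j)\asymp\sigma_k/\sqrt k$ for $k/4\le j\le k/2$. Then $d_k=H_\ell|\kappa_\ell(k)|+o(\varepsilon_k)$.
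\end{lemma}

\begin{lemma}\label{lem4}
Let $1/9<\gamma\le2/9$. There is a weight with $w_k=3\gamma$ and $c_3(k)=0$ for all large $k$. If $\gamma<1/6$, it can be chosen so that $c_4(k)$ and $c_5(k)$ are also bounded.
\end{lemma}

\pf{Proof of Theorem \ref{theo2} for $\gamma>1/9$} We may assume that $d_k=O(\varepsilon_k)$. By (\ref{cumd}), $\kappa_r(k)=O(k^{-1+\delta})$ for $r\ge3$. By Lemma \ref{lem2}, $(w_k)$ is bounded.

\step{Step 1. Either $w_k\to0$, or $w_k=3\gamma+O(k^{-1/5})$.} Summing (\ref{crec}) with $r=3$ gives
\begin{equation}\label{window}
\sum_{j=k}^{k'}\frac{\sqrt{w_j}\,(3\gamma-w_j)}{j+3\gamma}=O(k^{-1/2+\delta}),\qquad k\le k'\le2k .
\end{equation}
Suppose that $w_k=3\gamma+\xi$ with $\xi>0$. By (\ref{slow2}), $w_j\ge3\gamma+\xi/2$ for $k\le j\le k+c\xi k$. Then (\ref{window}) gives $\xi^2=O(k^{-1/2+\delta})$. In particular $\limsup w_k\le3\gamma$.

Now fix $0<a<a'<3\gamma$. By (\ref{window}), for any $c>0$ and large $k$, the sequence cannot stay in $[a,a']$ from time $k$ to time $k+ck$. By (\ref{slow2}), every passage from above $a'$ to below $a$ contains such a stay. Hence $w_k$ converges, and the limit is $0$ or $3\gamma$. In the second case, suppose that $w_k=3\gamma-\xi$ with $\xi>0$ and $k$ large. Then $\gamma\le w_j\le3\gamma-\xi/2$ for $k-c\xi k\le j\le k$, and again $\xi^2=O(k^{-1/2+\delta})$.

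\step{Step 2. The case $w_k\to0$ does not occur.} In this case (\ref{slow1}) gives $w_j\ge cw_k$ for $k\le j\le2k$, so (\ref{window}) gives $w_k=O(k^{-1+\delta})$. Since $v_{k-1}/v_k=1-w_k/k+O(k^{-2})$, the sequence $v_k$ is bounded, and $\mu_k=O(k^\delta)$. After multiplying $f$ by a constant, we may assume that $v_k\to1$.

The next expansion uses only $v_k\to1$. The martingale $M_k$ converges almost surely and in every $L^p$ to a limit $M$, and $\rho_k=1-v_k\asymp\sum_{j>k}\mu_j^2/j^2$. For $g\in C_c^\infty(\mathbb R)$,
\begin{equation}\label{taylor}
\E g(M)-\E g(M_k)=\frac12\sum_{j>k}e_j\,\E\big[(\mu_j+M)^2g''(M)\big]+O(\rho_k^{3/2}).
\end{equation}
To see this, apply Taylor's formula to each increment in (\ref{mart}). The remainders add up to $O(\sum_{j>k}\mu_j^3/j^3)=O(\rho_k^{3/2})$. Replacing $M_{j-1}$ by $M$ in the $j$th term costs $O(e_j\mu_j^2\rho_k^{1/2})$.

Here $M$ is standard normal, because $d_k\to0$. As $M_k\ge-\mu_k$, this forces $\mu_k\to\infty$. Take $g$ odd with $\E[Mg''(M)]\ne0$. The left side of (\ref{taylor}) is then $O(d_k)$. The right side is $\E[Mg''(M)]\sum_{j>k}e_j\mu_j+o(1/k)$, and the sum is at least $c\mu_k/k$. So $kd_k\to\infty$, which is a contradiction unless $\gamma=1/6$.

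For $\gamma=1/6$ we show that $M$ cannot be normal. We have
\[
M_k=\sum_{j\le k}(\mu_j-\mu_{j-1})\big(S_{j,k}/\E S_{j,k}-1\big).
\]
The last factor is a martingale in $k$. Its limit has the law of $\Gamma_j^\gamma/\E\Gamma_j^\gamma-1$, where $\Gamma_j$ is a gamma variable of shape $j$. The $L^p$ norm of this limit is at most $C\min(p^\gamma,\sqrt{p/j})$, with $C$ independent of $p\ge2$ and $j$. The first bound follows from $\|\Gamma_j\|_p\le j+p$. The second follows from $|x^\gamma-1|\le|\sqrt x-1|$ and the Gaussian concentration of the chi variable $\sqrt{2\Gamma_j}$. Since $\mu_j=O(j^\delta)$, the series $\sum(\mu_j-\mu_{j-1})j^{-1/2}$ converges. Dominated convergence gives $\|M\|_p=o(\sqrt p)$ as $p\to\infty$, which is false for a normal variable.

\step{Step 3. The fourth cumulant.} We now have $w_k=3\gamma+O(k^{-1/5})$ and $c_3(k)\to0$. Thus (\ref{crec}) becomes
\[
c_4(k)=\Big(1-\frac{6\gamma-1}k+O(k^{-6/5})\Big)c_4(k-1)-\frac{6\gamma^2+o(1)}k .
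\]
It follows that
\begin{equation}\label{c4}
\begin{cases}
c_4(k)\to-6\gamma^2/(6\gamma-1),&\gamma>1/6,\\
c_4(k)\sim-\frac16\log k,&\gamma=1/6,\\
c_4(k)\to6\gamma^2/(1-6\gamma)\ \text{ or }\ |c_4(k)|\to\infty,&\gamma<1/6.
\end{cases}
\end{equation}
By Lemma \ref{lem1}, $f$ is regularly varying with index $(1+\gamma)/2$, and $b_k/\sigma_k=O(k^{-c})$. The same lemma gives $\kappa_r(k)=o(1/k)$ for $r\ge6$, because $9\gamma>1$. Lemma \ref{lem3}(i) with $\ell=4$ completes the proof.\qed

\pf{Proof of Theorem \ref{theo2} for $\gamma\le1/9$} We may assume that $d_k=O(k^{-1/2})$. By (\ref{cumd}) and Lemma \ref{lem2}, $u_k$ and each $\kappa_r(k)$ with $r\ge3$ are $O(k^{-1/2+\delta})$.

\step{Step 1. We have $\liminf(-c_3(k))\ge B^*$.} Theorem \ref{theo1} gives this bound with $B_0=4/(3\sqrt3)$ in place of $B^*$, and $B_0=B^*$ when $\gamma=1/9$. For $\gamma<1/9$, put
\[
D(y,w)=\tfrac12y(1-3w)+2\sqrt w\,(w-3\gamma).
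\]
For all $w\ge0$,
\[
D(B_0,w)=\tfrac12B_0(1-3w)(1-\sqrt{3w})+\tfrac23(1-9\gamma)\sqrt w>0 .
\]
As $D(B^*,w^*)=0$, we get $B^*>B_0$. Also $D(B^*,w)\ge0$ for all $w$: this holds by the definition of $B^*$ if $w>1/3$, and by monotonicity in $y$ if $w\le1/3$. The function $D$ is affine in $y$ and grows like $2w^{3/2}$. So for each small $\xi>0$,
\[
D(y,w)\ge c(1+w)\qquad\text{for }B_0-\xi\le y\le B^*-\xi,\quad w\ge0 .
\]
Suppose that $-c_3(k-1)\ge y>0$, so that $-\kappa_3(k-1)\ge y(1+\frac1{2k})/\sqrt k$. Inserting this in (\ref{kappa}) and using $(1+x)^{3/2}\ge1+3x/2$, we get
\[
-c_3(k)\ge y+\frac{D(y,w_k)-3yw_k/(4k)}{k+3\gamma}.
\]
Hence $-c_3(k)\ge\min(-c_3(k-1),B^*-\xi)+c/k$ for all large $k$. Since $\sum1/k$ diverges, the claim follows.

\step{Step 2. Choice of a subsequence.} Theorem \ref{theo1} gives $v_k\ge c|\kappa_3(k)|^{-2/3}\ge ck^{1/3-\delta}$. So $v_kk^{-3/10}$ is unbounded, and infinitely many $k$ satisfy
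\[
v_j\le(j/k)^{3/10}v_k\qquad\text{for all }j\le k .
\]
For such $k$ we have $\sigma_j/\sigma_k\le C(j/k)^{3/20-\gamma}\le C(j/k)^{1/30}$. Thus $m_j/j=u_j\sigma_j/\gamma\le C\sigma_kk^{-1/30}$, and (\ref{means}) gives $b_k/\sigma_k=O(k^{-1/30})$.

Let $r\ge4$. At time $j$, the $i$th coefficient of $Q$ multiplied by $j^{-i/2}$ is $O(j^{-\min(i,3)/2+\delta})$. Therefore $j^{-r/2}P_r(j)=O(j^{-2+\delta})$. When (\ref{kappa}) is solved for $\kappa_r(j)$, the coefficient of $\kappa_r(j-1)$ is $(v_{j-1}/v_j)^{r/2}(1+O(j^{-2}))$. Along our subsequence, then,
\[
|\kappa_r(k)|\le C\sum_{j\le k}(v_j/v_k)^2j^{-2+\delta}=O(k^{-3/5}).
\]
Lemma \ref{lem3}(i) with $\ell=3$, together with Step 1, completes the proof.\qed

\pf{Proof of Theorem \ref{theo3}} In each case we apply Lemma \ref{lem3}(ii). The condition on $b_k$ comes from Lemma \ref{lem1}. In (a) and (b) we have $\tau>1/2$ and $\sigma_k\asymp k^{\tau-1/2}$, which gives the condition on $\Delta f$.

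(a) Here $w_k\to w$ and $\beta_3(w)>0$, so $c_3(k)\to-B(w)$ by (\ref{crec}). By Lemma \ref{lem1}, $\kappa_r(k)=o(k^{-1/2})$ for $r\ge4$.

(b) Since $3\gamma>2/3$, formulas (\ref{means}) and (\ref{mart}) give
\[
\mu_k=ck^{(1+3\gamma)/2}\big(1+O(k^{-5/6})\big),\qquad v_k=\tfrac13\gamma c^2k^{3\gamma}\big(1+O(k^{-2/3})\big),
\]
with the same $c$. Thus $w_k=3\gamma+O(k^{-2/3})$. As $\beta_3(3\gamma)>1/2$, (\ref{crec}) gives $c_3(k)=o(k^{-1/2})$, that is, $\kappa_3(k)=o(1/k)$. By Lemma \ref{lem1}, $\kappa_r(k)=o(1/k)$ for $r\ge5$. The fourth cumulant is given by (\ref{c4}).

(c) Take the weight of Lemma \ref{lem4}. For large $k$ we have $\sigma_{k-1}^2/\sigma_k^2=1-\gamma/k$ and $m_{k-1}^2/m_k^2=(1-1/k)(1-\gamma/k)$. Hence $\sigma_k\asymp k^{\gamma/2}$ and $\Delta f(k)=(1+\gamma/k)m_k-m_{k-1}\asymp\sigma_k/\sqrt k$. The third cumulant vanishes. By Lemma \ref{lem1}, $\kappa_r(k)=o(1/k)$ for $r\ge6$, and also for $r=5$ if $\gamma\ge1/6$. If $\gamma<1/6$, then $\kappa_5(k)=O(k^{-3/2})$ by construction, and the divergent alternative in (\ref{c4}) is excluded. So (\ref{c4}) gives the stated limit in all cases.\qed

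\section{Application to extreme value theory}\label{sec4}

\subsection{Critical points}

Consider a one-sided test of the model (\ref{model}), with $y_0$ and $\gamma$ given, that compares the standardized statistic (\ref{stat}) with a normal quantile. The supremum, over all nominal levels, of the error in the level is $d_k(f)$. Table \ref{table1} shows the best asymptotic accuracy of such a test. At $\gamma=1$, the value used in the simulations of Fall et al. (2013), Hill's own weight is optimal.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\hline
$\gamma$ & Best rate & $K(\gamma)$ & Weight\\ \hline
$1/10$ & $k^{-1/2}$ & $0.0752$ & $j^{13/20}$\\
$1/9$ & $k^{-1/2}$ & $0.0512$ & $j^\tau$, in the limit $\tau\downarrow5/9$\\
$1/8$ & $k^{-1}$ & $0.0086$ & Lemma \ref{lem4}\\
$1/6$ & $k^{-1}\log k$ & $0.0038$ & Lemma \ref{lem4}\\
$1/3$ & $k^{-1}$ & $0.0153$ & $j^{2/3}$\\
$1/2$ & $k^{-1}$ & $0.0172$ & $j^{3/4}$\\
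$1$ & $k^{-1}$ & $0.0275$ & $j$\\ \hline
\end{tabular}
\caption{Best rates and constants, from Theorems \ref{theo2} and \ref{theo3}}
\label{table1}
\end{table}

\subsection{Small parameters}

The small parameters $\tau\le1/2$ never reach the best order of normal approximation. When the martingale is bounded in $L^2$, one may compare $Z_k$ with its own limit instead, but the rate $1/k$ still cannot be beaten.

\begin{corollary}\label{cor1}
Let $\gamma>0$.

(a) If $0<\tau\le1/2$, then $\limsup d_k(f_\tau)/\varepsilon_k=\infty$.

(b) Suppose that $v_k$ is bounded, which for $f_\tau$ means $\tau+\gamma<1/2$. Then $Z_k$ converges almost surely, and the distribution function $G_\infty$ of the limit satisfies
\[
\limsup_{k\to\infty}\ k\sup_x|G_k(x)-G_\infty(x)|>0 .
\]
\end{corollary}

\pf{Proof of Corollary \ref{cor1}} (a) For $\gamma>1/9$, use the second part of Theorem \ref{theo2}. For $\gamma\le1/9$, we saw that $d_k=O(k^{-1/2})$ implies $v_k\ge ck^{1/3-\delta}$. But for these weights $v_k=O(k^{2\gamma})$, and $2\gamma<1/3$.

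(b) Normalize so that $v_k\to1$. Then $Z_k\to M$ and $\rho_k\ge c/k$. Suppose that the distance is $o(1/k)$. For $g\in C_c^\infty(\mathbb R)$, the left side of (\ref{taylor}) then equals
\[
\E g(Z_k)-\E g(M_k)+o(\rho_k)=\tfrac12\rho_k\E[Mg'(M)]+o(\rho_k).
\]
The polynomials $\rho_k^{-1}\sum_{j>k}e_j(\mu_j+x)^2$ have bounded coefficients. Any limit point $p$ is nonnegative, has degree at most two, and satisfies $\E[p(M)g''(M)]=\E[Mg'(M)]$. By truncation this identity extends to polynomials $g$. In particular
\[
(2r-1)\E[p(M)M^{2r-2}]=\E M^{2r},\qquad r\ge1 .
\]
The variable $M$ is unbounded, since its conditional expectation $M_k$ has essential supremum at least $f(1)(1/\pi_k-1)$. Dividing by $(2r-1)\E M^{2r}$ and letting $r\to\infty$ shows that $p$ has no quadratic term. Being nonnegative, $p$ is constant, and $r=1$ gives $p=1$. Then $M$ has the standard normal moments, so $G_\infty=\Phi$. This contradicts Theorem \ref{theo2}.\qed

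\section{Remarks and Discussion}\label{sec5}

The two thresholds can be read from (\ref{crec}). The value $w=3\gamma$ is the only positive one that creates no new skewness. At this value, earlier contributions to $c_3$ are damped exactly when $\gamma>1/9$, and earlier contributions to $c_4$ exactly when $\gamma>1/6$. Between the two thresholds, the growing terms can be cancelled by the first values of $f$. At $\gamma=1/6$ no choice of these values removes the logarithm. For $\gamma\le1/9$ the obstacle is Theorem \ref{theo1}, whose proof follows the pattern of the telescoping proof of Hardy's inequality with exponent $3/2$ (Hardy et al. (1952), Theorem 326).

Our results concern the exact model, with known endpoint and with standardization by the exact mean and variance. The lower bounds therefore limit any result for this statistic over a class of distributions that contains (\ref{model}). Upper bounds for perturbed models would need a bias condition, which we do not study. Theorem \ref{theo2} concerns one weight along the whole sequence of $k$. It does not cover subsequences or weights chosen anew for each $k$, although the skewness bound of Theorem \ref{theo1} does. The weights in Theorem \ref{theo3}(c) come from an existence argument and are not explicit. At $\gamma=1/9$ we do not claim that the infimum in (\ref{answer}) is attained.

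\section{Appendix}\label{sec6}

\subsection{From cumulants to distribution functions}

This subsection proves Lemma \ref{lem3}.

\subsubsection{A zero-free disc}

We claim that $\E e^{tL_k}\ne0$ and $|\Lambda_k'(t)|\le f(k)$ for all complex $t$ with $|t|<1/b_k$. We use the boundary argument of Jack (1971), as it is applied to Briot--Bouquet equations in Miller and Mocanu (2000).

We have $\Lambda_0=0$. Assume the claim for $k-1$, and note that $b_k$ is nondecreasing. The logarithmic derivative $h=\Lambda_k'$ is meromorphic, and $0<h(0)=m_k<f(k)$. If the claim fails, there is a point $t_0$ of least modulus with $|h(t_0)|=f(k)$, and $|t_0|<1/b_k$. On the disc $|t|\le|t_0|$ the function $|h|$ is largest at $t_0$, so $\nu=t_0h'(t_0)/h(t_0)$ is real and nonnegative. Differentiating (\ref{Lambda}) gives
\[
\Lambda_{k-1}'(t_0)+\Delta f(k)=h(t_0)\Big\{1+\frac{\gamma(1+\nu)}{k+\gamma t_0h(t_0)}\Big\}.
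\]
Since $|\gamma t_0h(t_0)|<k$, the factor in braces has real part greater than one. So the right side has modulus greater than $f(k)$, while the left side has modulus at most $f(k)$. This proves the claim.

Cauchy's estimates now give $|\kappa_r(k)|\le(r-1)!\,(k/\gamma)(b_k/\sigma_k)^r$ for all $r\ge3$. Let $\psi_k$ be the characteristic function of $Z_k$. If $b_k/\sigma_k=O(k^{-c})$, there is thus a fixed $R\ge4$ such that
\begin{equation}\label{chf}
\psi_k(t)=\exp\Big(-\frac{t^2}2+\sum_{r=3}^R\frac{\kappa_r(k)(it)^r}{r!}+O(|t|k^{-2})\Big),\qquad|t|\le\log^2k .
\end{equation}

\subsubsection{The lower bound}

The Fourier transform of $G_k-\Phi$ is $(\psi_k(t)-e^{-t^2/2})/(-it)$. Let $h\in L^1(\mathbb R)$ have a compactly supported Fourier transform. Under the hypotheses of (i), products of two cumulants are $o(\varepsilon_k)$. So (\ref{chf}) and Parseval's formula give
\[
\int h\,(G_k-\Phi)=\sum_{r=3}^R\frac{(-1)^r\kappa_r(k)}{r!}\int h\,\phi^{(r-1)}+o(\varepsilon_k).
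\]
Take $h$ with the same parity as $\phi^{(\ell-1)}$. Then every term with $r\ne\ell$ is zero or $o(\varepsilon_k)$. The left side is at most $d_k\|h\|_1$ in absolute value. Such functions $h$ are dense among the integrable functions of that parity, so $|\int h\phi^{(\ell-1)}|/\|h\|_1$ can be made arbitrarily close to $\|\phi^{(\ell-1)}\|_\infty$. This proves (i).

\subsubsection{The upper bound}

Under the hypotheses of (ii), we first show that
\begin{equation}\label{decay}
|\psi_k(t)|\le C\exp(-c|t|^{2/3}),\qquad\log^2k\le|t|\le k^{5/4}.
\end{equation}
We condition on some of the order statistics, an idea that goes back to van Zwet (1977). Write $L_k=\sum\Delta f(j)U_j^\gamma$, where $U_1<\dots<U_k$ is an ordered uniform sample. Let $J=\lfloor k(a_0/|t|)^{2/3}\rfloor$, with $a_0$ a small constant, and condition on $U_J,U_{2J},\dots$. The blocks between these points are then independent, and each consists of $J-1$ independent uniform points in an interval.

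Call a block good if its indices lie in $[k/4,k/2]$ and its interval lies in $[1/8,1]$, with length between $J/(4k)$ and $4J/k$. Represent the spacings by exponential variables and apply Chernoff's bound. This shows that at least $ck/J$ blocks are good, except with probability $O(e^{-ck/J})$.

After rescaling its interval, a good block contributes to $Z_k$ a continuous function of $J-1$ independent uniform variables on $[0,1]$. Each partial derivative lies almost everywhere between $ca$ and $Ca$, where $a=Jk^{-3/2}$ and the constants do not depend on $a_0$. By Bessel's inequality for the centered coordinates, the variance is at least $ca^2J$. By the bounded differences inequality, the third absolute central moment is at most $C(a^2J)^{3/2}$. Now $|t|a\sqrt J\sim a_0$. For small $a_0$, Taylor's formula therefore bounds the modulus of the characteristic function of a good block by a constant less than one. Multiplying over the good blocks gives (\ref{decay}).

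Put $\widetilde G_k=\Phi+(-1)^\ell\kappa_\ell(k)\phi^{(\ell-1)}/\ell!$. Esseen's smoothing inequality (Feller (1971), XVI.3, Lemma 2) gives
\[
\sup_x|G_k-\widetilde G_k|\le\frac1\pi\int_{|t|\le k^{5/4}}\Big|\psi_k(t)-e^{-t^2/2}\Big(1+\frac{\kappa_\ell(k)(it)^\ell}{\ell!}\Big)\Big|\frac{dt}{|t|}+Ck^{-5/4}.
\]
By (\ref{chf}) and (\ref{decay}), the right side is $o(\varepsilon_k)$. This proves (ii).\qed

\subsection{Construction of the tuned weights}

This subsection proves Lemma \ref{lem4}. Let $R=3$ if $\gamma\ge1/6$, and $R=5$ if $\gamma<1/6$. With $w_k\equiv3\gamma$, the recursions (\ref{crec}) for $3\le r\le R$ have a bounded solution $c^*(k)$, defined for large $k$, with $c_3^*\equiv0$. Indeed $P_3=0$, and $\beta_4(3\gamma)$ and $\beta_5(3\gamma)$ are negative when $\gamma<1/6$. Let $A$ bound all the $|c_r^*(k)|$.

It suffices to choose $f(1),\dots,f(N')$, for some large $N'$, so that $w_{N'}\le3\gamma$ and $c_r(N')=c^*_r(N')$ for $3\le r\le R$. By (\ref{range}) we can then continue with $w_k=3\gamma$ for all $k>N'$.

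In logarithmic time $\theta$, (\ref{crec}) is an Euler scheme for
\begin{equation}\label{ode}
\dot c_r=-\beta_r(w)c_r+P_r,\qquad3\le r\le R .
\end{equation}
For a given function $w(\theta)$ this system is triangular, and it is affine because $R\le5$. The constraint (\ref{range}) becomes $\dot w\ge-w(1+w)$, with upward jumps allowed. We first steer (\ref{ode}), and then return to the integers.

\subsubsection{Fastest descent}

Suppose that $\dot w=-w(1+w)$. Up to order $x^R$, this equation and (\ref{ode}) combine into
\[
\dot Q=-Q+\frac{1-w}2\,xQ'+\gamma\,\frac{Q\,xQ'}{1+Q}.
\]
Let $I_r=[x^r](1+Q)^{1+r\gamma}$. For every power series $F$ we have $[x^r]xF'=r[x^r]F$. Applying this to $(1+Q)^{r\gamma}$ and to $(1+Q)^{1+r\gamma}$, we find
\[
\dot I_r=-\beta_r(w)I_r .
\]
Along the descent $\int_0^\infty w\,d\theta$ is finite. So in time $T$ the quantity $I_r$ is multiplied by a positive factor of exact order $e^{(r-2)T/2}$. Moreover, $I_r$ is a positive constant times $c_r$, plus an affine function of $c_3,\dots,c_{r-1}$ with bounded coefficients. By induction on $r$, for bounded initial data,
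\begin{equation}\label{descent}
c_r(T)=O(e^{(r-2)T/2}),\qquad c_r(T)=\frac{(r-1)!}{\gamma(1+r\gamma)}I_r(T)+O(e^{(r-3)T/2}).
\end{equation}

\subsubsection{Equilibria and their signs}

If $w>1-2/r$ is constant, then $\beta_3,\dots,\beta_r$ are positive, and $(c_3,\dots,c_r)$ converges exponentially to an equilibrium. At equilibrium write $Q(x)=q(\sqrt w\,x)$, up to order $x^r$, with $q(x)=x+q_2x^2+\cdots$. Then
\begin{gather*}
q_2=\frac\gamma w,\qquad q_3=\frac{6\gamma}{3w-1}\Big(q_2-\frac13\Big),\qquad
q_4=\frac{4\gamma}{2w-1}\Big(q_3+\frac{q_2^2}2-q_2+\frac14\Big),\\
q_5=\frac{10\gamma}{5w-3}\Big(q_4+q_2q_3-q_3-q_2^2+q_2-\frac15\Big).
\end{gather*}
At this point $I_r$ has the sign of $J_r(w)=[x^r](1+q)^{1+r\gamma}$. We claim that, for $3\le r\le R$, the function $J_r$ takes both signs on $(1-2/r,\infty)$.

As $w\to\infty$, $J_r(w)$ tends to $\binom{1+r\gamma}r$. Since $r\gamma<1$, this limit has the sign $(-1)^r$. The opposite sign occurs as follows.

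For $r=3$, let $w\downarrow1/3$. Then $q_2-1/3\to3\gamma-1/3>0$, so $q_3$ and $J_3$ tend to $+\infty$.

For $r=4$, let $w\downarrow1/2$. The bracket in $q_4$ tends to $26\gamma^2-6\gamma+1/4$. This convex function of $\gamma$ is negative at $1/9$ and at $1/6$, hence between them. So $J_4\to-\infty$.

For $r=5$, take $w=1$. Then $q_2=\gamma$, $q_3=3\gamma^2-\gamma$, $q_4=14\gamma^3-8\gamma^2+\gamma$ and $q_5=85\gamma^4-65\gamma^3+15\gamma^2-\gamma$. Therefore
\begin{align*}
\frac{J_5(1)}{1+5\gamma}&=q_5+5\gamma(q_4+q_2q_3)+\binom{5\gamma}2(q_3+q_2^2)+\binom{5\gamma}3q_2+\frac15\binom{5\gamma}4\\
&=\frac{5\gamma}{24}\big(1181\gamma^3-726\gamma^2+127\gamma-6\big).
\end{align*}
The cubic is concave on $[1/9,1/6]$, with values $560/729$ and $101/216$ at the endpoints. So $J_5(1)>0$.

We can thus fix compact intervals $\Omega_r\subset(1-2/r,\infty)$ at whose two endpoints $J_r$ has opposite signs.

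\subsubsection{Steering the differential system}

Start (\ref{ode}) from the equilibrium for $w=1$, and put $w(0)=2$. Run the stages $r=R,R-1,\dots,3$ in this order. Stage $r$ depends on a parameter $\omega_r\in\Omega_r$ and has four parts, whose durations do not depend on the parameters.
\begin{enumerate}
\item Move $w$ linearly to $\omega_r$, slowly enough to respect the constraint.
\item Keep $w=\omega_r$ for a time $T_r'$.
\item Follow the fastest descent for a time $T_r$.
\item Jump up to $w=1-2/r$ and stay there for a time $T_r^2$.
\end{enumerate}
For $r<R$, suppose that $(c_3,\dots,c_r)$ enters stage $r$ within distance one of the equilibrium for $w=1-2/(r+1)$. For $r=R$ the entry point is fixed. We can then choose $T_r'$, independently of all the $T_i$, with the following property. If $\omega_r$ is an endpoint of $\Omega_r$, then after part 2 the quantity $I_r$ is bounded away from zero and has the sign of $J_r(\omega_r)$.

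In part 4 we have $\beta_r=0$, and $\beta_i>0$ for $i<r$. By (\ref{descent}), the vector $(c_3,\dots,c_{r-1})$ stays $O(e^{(r-3)T_r/2})$ during this part. For large $T_r$ and all $\omega_r$, it ends within distance one of its equilibrium, which is the supposition needed for the next stage. Meanwhile $c_r$ changes by $O(T_r^2e^{(r-3)T_r/2})$. Hence, if $\omega_r$ is an endpoint, the value of $c_r$ after stage $r$ tends to infinity with the sign of $J_r(\omega_r)$ as $T_r\to\infty$.

The later stages multiply this value by a positive factor and add a bounded quantity. The lower bound on the factor and the bound on the added quantity depend only on those later stages. Choose $T_3$ first and then, if $R=5$, choose $T_4$ and then $T_5$. We obtain a family of functions $w(\theta)$, $0\le\theta\le\Theta$, indexed by the box $\Omega=\prod_r\Omega_r$, with this property:

\medskip
$(*)$ For each $r$, the final value of $c_r$ exceeds $A+1$ on one of the two faces of $\Omega$ where $\omega_r$ is an endpoint, and is below $-A-1$ on the other.
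\medskip

Now replace $w(\theta)$ by $w(\theta/(1+\xi))$ and $\Theta$ by $(1+\xi)\Theta$. For small $\xi>0$ this preserves $(*)$, and it makes the constraint strict: $\dot w\ge-w(1+w)/(1+\xi)$.

\subsubsection{Return to the integers}

Let $f(j)=j^{1-\gamma}$ for $j\le N$. By Lemma \ref{lem1} and (\ref{crec}), as $N\to\infty$ we have $w_N\to1$, and $(c_r(N))_{3\le r\le R}$ tends to the equilibrium for $w=1$. For $N<k\le N'=\lfloor Ne^\Theta\rfloor$, prescribe $w_k=w(\log(k/N))$. The first step is an upward jump. For the others,
\[
\frac1{w_k}-\frac1{w_{k-1}}\le\frac{1+1/w_{k-1}}{(1+\xi)k}+O(k^{-2}).
\]
So (\ref{range}) holds for large $N$, uniformly on $\Omega$, and these $w_k$ come from positive increments $\Delta f(k)$.

The vector $(c_r(N'))_{3\le r\le R}$ is continuous on $\Omega$. By convergence of the Euler scheme, it tends uniformly to the final state of (\ref{ode}) as $N\to\infty$. By $(*)$, for large $N$ each function $c_r(N')-c_r^*(N')$ has opposite signs on the two faces where $\omega_r$ is an endpoint.

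The Poincar\'e--Miranda theorem (Miranda (1940)) states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. Thus some point of $\Omega$ gives $c_r(N')=c_r^*(N')$ for $3\le r\le R$. Since $w_{N'}=1/3<3\gamma$, the lemma is proved.\qed

\end{document}
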